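# Consistency of Fully Grown Extra-Trees via Privacy of the Splits

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression tree uses its responses twice: to decide which points to gather into a leaf, and then to predict. Forests of such trees are often grown until they interpolate the training data. To our knowledge, no such forest has been proved consistent in the presence of noise. We prove that the Extra-Trees algorithm, unmodified and without subsampling, is consistent in every dimension $d\ge2$, for every continuous regression function, under symmetric noise. The proof treats the path to a leaf as an adaptive data gathering procedure. We show that its expected privacy loss on the data in the current cell stays bounded as the tree deepens. This removes the bias of each tree, and it forces different trees to average over differently shaped cells.

## 1 Introduction

Tree ensembles are commonly run with little regularization. Extremely randomized trees, or *Extra-Trees* [GEW06], are a standard example. Each node draws a few cuts at random and keeps the one that best fits the responses. Under the default settings of scikit-learn, every tree sees the whole sample and is grown to one point per leaf, so the forest reproduces every noisy response. Wyner et al. [WOBM17] proposed that interpolating forests succeed because averaging confines the effect of noise to small regions. Arnould, Boyer and Scornet [ABS23] proved consistency for an interpolating forest whose cuts ignore the responses. They left open whether an interpolating forest that *fits* its cuts to the responses can be consistent.

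The obstacle is selection bias. The response in a leaf helped to choose every cut above it, so it is not a fresh sample. Neel and Roth [NR18] faced the same problem for bandit algorithms. They viewed data gathering as a sequence of queries to a table drawn in advance, and showed that if the selections are private in the responses, then the gathered responses are nearly unbiased. We apply this idea to trees. Extra-Trees is not differentially private, and we are not free to add noise to it. However, it satisfies an average-case privacy guarantee on its own: a split reveals one of $K$ choices, and each child inherits only part of what has been revealed.

### 1.1 Our Results

We prove one main result, in three steps.

1. **Consistency.** Let the covariates have a positive continuous density on $[0,1]^d$, with $d\ge2$, and let the regression function be continuous. Let the noise have a symmetric density and a finite sixth moment. Then a forest of $M$ fully grown Extra-Trees has mean squared error $O(1/M)+o(1)$ as $n\to\infty$ (Theorem 5). This fails for $d=1$.
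2. **Privacy.** The expected privacy loss on the cell containing a random test point is bounded by a constant, apart from a vanishing initial term (Theorem 1).
3. **Bias.** Bounded loss yields a random time at which the data in the cell has an exactly symmetric conditional law (Theorem 2).
4. **Variance.** Two trees grown on the same data reach cells whose shapes diverge (Theorem 4), which makes their errors asymptotically orthogonal.

We obtain no convergence rate, and the proof needs the noise to be symmetric. It does not cover the exhaustive split search of Breiman's forest [B01], whose consistency in this regime we leave open.

### 1.2 Related Work

We draw on two literatures. The first is the theory of random forests. Scornet, Biau and Vert [SBV15] treat fully grown Breiman trees, but need a vanishing subsampling rate and an unverified hypothesis, (H2), on the dependence between noise and partition. Other analyses of response-dependent cuts limit the depth [CVFL22, KT24], including one that covers Extra-Trees [BHMM23]. Honest forests use separate responses for cutting and predicting [WA18]. For cuts that ignore the responses, the benefit of averaging over differently shaped cells is understood [LJ06, BDL08, BD10]. The result closest to ours is that of [ABS23].

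The second literature controls selection bias by limiting information. Our starting point is [NR18]. We measure privacy loss by relative entropy, in the spirit of [RZ16, WLF16], and divide it among parts of the sample, as in [BZV20]. Theorem 2 adapts the splitting construction for Markov chains [AN78, N78].

## 2 Preliminaries

### 2.1 Regression with Extra-Trees

The dataset $D$ consists of $n$ independent copies of $(X,Y)$, where $Y=m(X)+\varepsilon$. Throughout, we assume:

- $X$ has a continuous, strictly positive density $f$ on $[0,1]^d$, with $d\ge2$.
- $m$ is continuous.
- $\varepsilon$ is independent of $X$, has a symmetric density, and satisfies $\mathbb E\varepsilon^6<\infty$. We rescale so that $\mathbb E\varepsilon^2=1$.

Fix $1\le K\le d$ and $n_{\min}\ge2$. Constants $c,C>0$ may depend on these parameters and on the distribution. Any other dependence is stated.

> **Extra-Tree.** Start from $[0,1]^d$. In each cell with at least $n_{\min}$ points:
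>
> 1. Draw $K$ distinct coordinates in uniformly random order. For each, draw a threshold uniformly between its smallest and largest values among the points in the cell. These cuts are the *candidates*.
> 2. Give a candidate with $n_L,n_R$ points on its two sides the score $Z=\sqrt{n_Ln_R/(n_L+n_R)}\,(\bar Y_L-\bar Y_R)$.
> 3. Split on the first candidate maximizing $|Z|$, the *winner*, and recurse.
>
> Predict with the mean response in the leaf.

Maximizing $|Z|$ is the usual variance reduction rule. The forest $\hat m_{n,M}$ averages $M$ trees grown on $D$ with independent randomness. It interpolates when $n_{\min}=2$.

### 2.2 Tree Growing in the Query Model

Since $f$ is bounded, it suffices to use a uniform test point $x$, independent of everything else. The *size* of a cell $Q$ is $|Q|=n\operatorname{vol}(Q)$.

An *ideal tree* draws each threshold uniformly on the side of the cell, sets $Z=0$ if a side is empty, and never stops. In relative coordinates, its candidates are independent of $D$. They form a query to the fixed dataset, and the winner is the answer. Trees are ideal unless we say otherwise.

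Let $Q_0\supset Q_1\supset\cdots$ be the cells containing $x$, and let $N_t=|Q_t|$. The *history* $H_t$ lists the candidates, winners and sides taken in the first $t$ steps. Let $\tau(N)$ be the first $t$ with $N_t\le N$. Write $Q(N)=Q_{\tau(N)}$, and let $w_j(N)$ be its side lengths. The *top at level $N$* lists the candidates and winners at all nodes of size greater than $N$. It partitions the cube into cells of size at most $N$.

**Claim 1.** *For $1\le N\le n$:*

(a) *Given $H_t$, the point $x$ is uniform on $Q_t$ and independent of $D$. The variable $\log(N_t/N_{t+1})$ has conditional mean at most $\log2$ and conditional second moment at most $2$.*

(b) *Each step has $N_{t+1}\le\frac23N_t$ with conditional probability at least $3^{-K}$. Hence $\mathbb E\sum_{t<\tau(N)}N_t^{-s}\le CN^{-s}$ for $s\in\{\frac12,1\}$.*

(c) *The top at level $N$ has at most $Cn/N$ nodes and cells in expectation. Hence $\mathbb P[|Q(N)|\le\eta N]\le C\eta$.*

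*Proof.* For (a), the tree does not depend on $x$, which enters a child of relative volume $\lambda$ with probability $\lambda$. For (b), consider the event that all thresholds lie in the middle third. The path spends at most $3^K$ expected steps in each size range $(a,3a/2]$. For (c), the number of nodes of size greater than $N$ is the average over $x$ of $\sum_{t<\tau(N)}n/N_t$. ∎

In all limits below, levels such as $N$ are held fixed while $n\to\infty$.

### 2.3 Privacy Loss

Let $D_Q$ be the unordered data with covariates in $Q$. Let $\Pi_Q$ be the law of a Poisson process on $Q\times\mathbb R$ with intensity $nP_{X,Y}$. Under $\Pi$, disjoint regions are independent.

**Definition 1.** If information $H$ determines $Q$, the *privacy loss* of $Q$ given $H$ is $\mathrm{KL}(\mathrm{Law}(D_Q\mid H)\,\|\,\Pi_Q)$. We write $\ell_t$ for the loss of $Q_t$ given $H_t$.

The dataset is a Poisson process conditioned to have $n$ points, so $\ell_0\le1+\log n$. We use three standard facts about relative entropy.

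- **(F1)** Revealing a variable with $k$ values increases the expected loss by at most $\log k$.
- **(F2)** If each point of $Q$ lies in at most $k$ of some subregions, their losses sum to at most $k$ times the loss of $Q$. This is Shearer's inequality; see [MT10]. For an ordered partition, it holds with $k=1$ in expectation even if each part is conditioned on the data in earlier parts. This is the chain rule.
- **(F3)** If $\mathrm{KL}(\nu\|\Pi)\le B$, then $\mathbb E_\nu g\le B+\log\mathbb E_\Pi e^g$. In particular, $\nu(A)\le(B+\log2)/\log(1/\Pi(A))$.

### 2.4 Flat Cells

A *flat cell of size $N$* is a unit cube carrying random data, whose loss is measured against a pure-noise law $\Pi^\circ$. This is the Poisson law with intensity $\phi N\cdot\mathrm{Leb}\otimes\mathrm{Law}(\varepsilon)$, for a constant $\phi\in[\min f,\max f]$. All bounds are uniform in $\phi$. A rescaled subcell of a flat cell is again flat.

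**Lemma 1.** *Fix $B$ and $N$. Suppose $|Q|\le N$, the loss of $Q$ is at most $B$, and $\operatorname{diam}Q\to0$. Rescale $Q$ to the unit cube, and subtract from the responses the value of $m$ at its center. After conditioning $D_Q$ on an event of probability $1-o(1)$, we obtain a flat cell of size $|Q|$ and loss at most $2B+3$.*

Proofs of the lemmas are in the Appendix.

Let $\Gamma$ be the finite group acting on the data in a flat cell by permuting coordinates and by negating all responses. It preserves $\Pi^\circ$. Negation leaves every winner unchanged.

## 3 Random Splits Keep Privacy Loss Bounded

**Theorem 1.** *There is a constant $\rho<1$ such that the following hold for $1\le N\le n$.*

(i) *For $s\in\{0,\frac12\}$, we have $\mathbb E[\ell_{t+1}N_{t+1}^{-s}\mid H_t]\le\rho(\ell_t+\log K)N_t^{-s}$. This also holds in a flat cell.*

(ii) $\mathbb E\sum_{t\le\tau(N)}\ell_tN_t^{-1/2}\le CN^{-1/2}+C\ell_0n^{-1/2}$.

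(iii) *Reveal the top at level $N$, and possibly the top of a second tree at a level at least $N$. The expected loss of $Q(N)$ is then at most $C+N\ell_0/n$. This remains true if we order the cells and also reveal the data in all cells preceding $Q(N)$.*

*Remark.* By (i) and (ii), $\mathbb E\ell_{\tau(N)+t}\le C$ for all $t\ge0$ once $n$ is large. The constant does not depend on $N$, or on the number of response-dependent choices already made.

*Proof.* (i) Revealing the candidates changes nothing. Revealing the winner adds at most $\log K$ to the expected loss, by (F1). By (F2), the losses $\ell',\ell''$ of the children sum to at most the resulting loss. If the children have relative volumes $\lambda$ and $1-\lambda$, then averaging $\ell_{t+1}(N_{t+1}/N_t)^{-s}$ over $x$ gives
$$\lambda^{1-s}\ell'+(1-\lambda)^{1-s}\ell''\le\lambda_*^{1/2}(\ell'+\ell'').$$
Here $\lambda_*<1$ is the largest relative volume of a side of any candidate. It depends only on the candidates, so we may take $\rho=\mathbb E\lambda_*^{1/2}$.

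(ii) Sum (i) over $t<\min(\tau(N),k)$, rearrange, apply Claim 1(b), and let $k\to\infty$.

(iii) Reveal the tops one node at a time. By (F1) and Claim 1(c), the expected loss of the whole cube is at most $\ell_0+Cn/N$. By (F2), this bounds the expected sum of the losses of the cells, in either version. Each cell contains $x$ with probability at most $N/n$. ∎

### 3.1 Returning to the Actual Algorithm

Let $e(x)$ be the prediction of one actual tree minus $m(x)$.

**Corollary 1.** *An actual tree and an ideal tree can be coupled so that their paths to $x$ agree until $\tau(N)$, except with probability $CN^{-3/4}$. Moreover, $e(x)^2$ is uniformly integrable over $n$.*

*Proof.* Generate each actual threshold by redrawing the ideal one until it lies in the range of the data. Let $g(D_Q)$ be the probability that a redraw is needed, and set $g=1$ if $Q$ has fewer than $n_{\min}$ points. Under $\Pi_Q$ we have $\mathbb P[g>u]\le Ce^{-cu|Q|}$. Thus (F3) gives $\mathbb E[g\mid H_t]\le C(1+\ell_t)/N_t$. By Theorem 1(ii) and Claim 1(b), the expected sum over $t<\tau(N)$ is at most
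$$CN^{-1/2}\left(N^{-1/2}+\ell_0n^{-1/2}\right)\le CN^{-3/4}.$$

It follows that the actual leaf containing $x$ satisfies $\mathbb E|\mathrm{leaf}(x)|^{1/2}\le C$. Let $\omega_i$ be the volume of the leaf of point $i$, divided by the number of points in it. Put $h(u)=(|u|-b)_+^2$, and let $\bar\varepsilon(x)$ be the mean noise in the leaf of $x$. By Jensen's and Hölder's inequalities,
$$\mathbb Eh(\bar\varepsilon(x))\le\mathbb E\sum_i\omega_ih(\varepsilon_i)\le\left(\mathbb E|\mathrm{leaf}(x)|^{1/2}\right)^{2/3}\left(\mathbb Eh(\varepsilon)^3\right)^{1/3}.$$
This tends to zero as $b\to\infty$, uniformly in $n$. Finally, $|e|\le2\|m\|_\infty+|\bar\varepsilon|$. ∎

Fix $b>0$ and $N_*\ge1$. A *hybrid tree* takes ideal steps in cells of size greater than $N_*$, and actual steps thereafter. Let $G(x)$ be its prediction error clipped to $[-b,b]$, with $G=0$ on empty leaves. In a flat cell, $G$ denotes the clipped prediction. We will analyze hybrid trees, and send $N_*$ and $b$ to infinity at the end.

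Bounded loss also prevents the tree from neglecting a coordinate. This is what lets us use Lemma 1.

**Lemma 2.** *For every fixed $N\ge1$, $\operatorname{diam}Q(N)\to0$ in probability.*

## 4 Privacy Removes Bias in Fully Grown Trees

A constant loss still permits a constant bias. However, the loss must be small on most of a family of regions with bounded overlap. With positive probability, the random thresholds lead into such a region.

**Lemma 3.** *For every $B$ there are $c_B>0$ and $N_B\ge1$ with the following property. Take two steps from a flat cell of size at least $N_B$ and loss at most $B$. There is a coin, whose bias depends on $H_2$ and $D_{Q_2}$, that lands heads with overall probability at least $c_B$. Given $H_2$ and heads, the rescaled data in $Q_2$ has a $\Gamma$-invariant law.*

The coin belongs to the analysis and does not affect the tree.

**Theorem 2.** *Start from a flat cell with loss at most $B$. After adding coins to the history, there is a stopping time $T\le\infty$ such that*
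$$\mathbb E\min(T,\tau(1))\le C\log(2+B).$$
*On $\{T<\infty\}$, the rescaled data in $Q_T$ has a $\Gamma$-invariant law given the history.*

*Proof.* By Theorem 1(i), the expected loss is at most a constant after $C\log(2+B)$ steps. From then on, work in rounds of two steps. Put $C_1=\log(2K^2)$ and $B_0=2C_1/(1-\rho^2)$.

Call a round *live* if no coin has yet landed heads and its starting size is at least $N_{B_0}$. In each live round that starts with loss at most $B_0$, apply Lemma 3 to the current conditional law. Let $T$ be the time of the first heads.

Let $p_k$ be the probability that round $k$ is live. Let $q_k$ be the expectation of its starting loss times the indicator that it is live. Theorem 1(i), (F1) and Markov's inequality give
$$q_{k+1}\le\rho^2q_k+C_1p_k,\qquad p_k-p_{k+1}\ge c_{B_0}\,(p_k-q_k/B_0).$$
Sum both inequalities over any finite initial range of $k$. We obtain
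$$\sum p_k\le\frac1{c_{B_0}}+\frac{q_0+C_1\sum p_k}{B_0(1-\rho^2)}=\frac1{c_{B_0}}+\frac{q_0}{2C_1}+\frac12\sum p_k.$$
So the expected number of live rounds is bounded. Once the size is below $N_{B_0}$, the expected time to $\tau(1)$ is bounded by Claim 1(b). ∎

**Corollary 2.** *Start from a flat cell of size $N$ and loss at most $B$. Let $S$ be the change in $\log(w_i/w_j)$ up to time $\tau(N')$, where $N'\ge1$. Then:*

(a) $\int|\mathbb EG(y)|\,dy\to0$ *as $N\to\infty$, uniformly for fixed $B,b,N_*$.*

(b) $|\mathbb ES|\le C\log(2+B)$.

(c) $\mathbb ES^2\le C(L+B)$ *for any $L\ge\max(1,\log(N/N'))$.*

*Proof.* (a) Given the history at $T$, the point $x$ is independent of the data. If $T\le\tau(N_*)$, negating the responses in $Q_T$ negates the output of the remaining subtree. Therefore $\mathbb E[h(x)G(x)\mathbf 1\{T\le\tau(N_*)\}]=0$ for every bounded $h$. Taking $h(y)=\operatorname{sign}\mathbb EG(y)$ bounds the integral by $b\,\mathbb P[T>\tau(N_*)]$. This tends to zero, because $\min(T,\tau(1))$ is tight, while $\tau(N_*)\to\infty$ in probability by Claim 1(a).

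(b) The change after $T$ has mean zero, by exchanging coordinates $i$ and $j$. Each earlier step contributes at most $\log2$ in expected absolute value.

(c) Let $I_t$ be the increment at step $t$, set to zero for $t\ge\tau=\tau(N')$. Write $S_{\ge t}=\sum_{u\ge t}I_u$. Applying (b) conditionally gives
$$|\mathbb E[S_{\ge t}\mid H_t]|\le C\log(2+\ell_t).\tag{1}$$
Now $S^2=\sum_t(I_t^2+2I_tS_{\ge t+1})$. Also $\mathbb EI_t^2\le2\,\mathbb P[\tau>t]$ and $\mathbb E\ell_t\le C+\rho^tB$. By (1) and Cauchy–Schwarz,
$$\mathbb ES^2\le C\sum_t\mathbb P[\tau>t]^{1/2}(1+\rho^tB)^{1/2}.$$
By Claim 1(b) and a Chernoff bound, $\mathbb P[\tau>t]\le e^{-ct}$ for $t\ge CL$. The claim follows. ∎

We now return to the regression model.

**Corollary 3.** *For every $\eta>0$ there is $A$ such that the following holds. For fixed $N'\ge1$ and $N$ with $L=\log(N/N')\ge1$, and all large $n$,*
$$\mathbb P\left[\max_j\left|\log\frac{w_j(N)}{w_j(N')}-\frac Ld\right|>A\sqrt L\right]\le\eta.$$

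*Proof.* By Claim 1(c), the $d$ logarithms sum to $L$ up to an error that is tight, uniformly in $N,N'$. By Theorem 1, the loss of $Q(N)$ is at most $C/\eta$ except with probability $\eta/4$. Lemmas 1 and 2 then let us apply Corollary 2(c) and Chebyshev's inequality to each pairwise difference of the logarithms. ∎

Let $\bar G_j^N(x)$ be the average of $G$ over the segment through $x$ that crosses $Q(N)$ parallel to axis $j$.

**Theorem 3.** *For each $j$,* $\displaystyle\lim_{N\to\infty}\limsup_{n\to\infty}\mathbb E\,\bar G_j^N(x)^2=0$.

*Proof.* Let $x'$ be uniform on that segment. Given the tree, the pair $(x,x')$ is exchangeable, and the expectation in question is $\mathbb E[G(x)G(x')]$.

Choose $N_*\le N'\le N$, and order the cells of the top at level $N'$. Let $\beta(y)$ be the conditional mean of $G(y)$ given this top and the data and randomness in all cells preceding that of $y$. If $x$ and $x'$ lie in different cells, condition on everything preceding the later cell. This gives
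$$\mathbb E[G(x)G(x')]\le2b\,\mathbb E|\beta(x)|+b^2\,\mathbb E\frac{w_j(N')}{w_j(N)}.$$
By Theorem 1(iii), the loss of $Q(N')$ under the conditioning that defines $\beta$ has bounded mean. By Claim 1(c), its size is large with high probability when $N'$ is large. Lemmas 1 and 2 and Corollary 2(a) therefore make $\limsup_n\mathbb E|\beta(x)|$ as small as we like, by the choice of $N'$. With $N'$ fixed, Corollary 3 makes the second term small for all large $N$. ∎

## 5 Diverging Shapes & Consistency

Small bias is not enough, since all trees might still predict with the same few responses. We first show that the random candidates affect the shape of a cell in a way the data cannot predict.

**Lemma 4.** *There is a constant $c_0>0$ such that, for all $B$, $r$ and $N'\ge1$, the following holds once $N$ is large enough. Start from a flat cell of size $N$ and loss at most $B$. Let $S$ be the change in $\log(w_2/w_1)$ up to $\tau(N')$. Let $V$ be any real random variable such that $(\text{data},x,V)$ is independent of the candidates. Then $\mathbb P[|S-V|>r]\ge c_0$.*

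Superscripts now distinguish two trees grown on the same data. Put
$$\Delta(N)=\max_j\left|\log\left(w_j^1(N)/w_j^2(N)\right)\right|.$$

**Theorem 4.** *For every fixed $N\ge1$, $\Delta(N)\to\infty$ in probability.*

*Proof.* Fix $r$, an integer $k$, and $\eta>0$, and take $A$ from Corollary 3. We successively choose levels $N=U_0<U_1<\dots<U_k$, each sufficiently large. Define
$$L_i=\log(U_i/N),\qquad r_i=r+2A\sqrt{L_i},\qquad E_i=\{\Delta(U_i)\le r_i\},\qquad F_i=E_i\cap\dots\cap E_k.$$
All bounds below hold for large $n$. Corollary 3, applied to both trees, gives $\mathbb P[E_0\setminus E_i]\le2\eta$. We claim that
$$\mathbb P[F_{i-1}]\le(1-c_0)\,\mathbb P[F_i]+C\eta.\tag{2}$$

Let $U_i'=\sqrt{U_iN}$. Apply Corollary 3 to tree 1 between $U_i$ and $U_i'$. On $E_i$, outside an event of probability $\eta$, every $j$ satisfies
$$w_j^1(U_i')\le\exp\left(r+3A\sqrt{L_i}-\frac{L_i}{2d}\right)w_j^2(U_i)\le\eta\,w_j^2(U_i),$$
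provided $U_i$ is large. Given $Q^2(U_i)$, the point $x$ is uniform in it. So on $E_i$ we have $Q^1(U_i')\subset Q^2(U_i)$, outside an event of probability $(1+2d)\eta$.

Condition on the top of tree 1 at level $U_i'$, the top of tree 2 at level $U_i$, and the cell $Q^1(U_i')$. This determines whether the event $F_i\cap\{Q^1(U_i')\subset Q^2(U_i)\}$ occurs. It leaves $x$ uniform in $Q^1(U_i')$. By Theorem 1(iii) and Claim 1(c), this cell has loss at most $1/\eta$ and size at least $\eta U_i'$, except with probability $C\eta$.

Lemmas 1 and 2 now let us apply Lemma 4, with final level $U_{i-1}$, radius $2r_{i-1}$, and
$$V=\log\frac{w_2^2(U_{i-1})}{w_1^2(U_{i-1})}-\log\frac{w_2^1(U_i')}{w_1^1(U_i')}.$$
For large $U_i$, the event $E_{i-1}$ therefore fails with conditional probability at least $c_0-o(1)$. This proves (2).

It follows that $\limsup_n\mathbb P[E_0]\le(1-c_0)^k+Ck\eta$. Let $\eta\to0$, and then $k\to\infty$. ∎

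**Theorem 5.** *Under the assumptions of Section 2.1, for every $1\le K\le d$ and $n_{\min}\ge2$,*
$$\mathbb E\big(\hat m_{n,M}(X)-m(X)\big)^2\le\frac CM+o(1)\qquad(n\to\infty),$$
*uniformly in $M$, where $X$ is a fresh covariate. In particular, Extra-Trees is consistent whenever $M\to\infty$.*

*Remark.* The condition $d\ge2$ is necessary. If $d=1$ and $n_{\min}=2$, the forest averages at most two neighboring responses, with weights independent of the noise. Its error is then at least $\mathbb E\varepsilon^2/2$.

*Proof.* At a uniform test point, the error equals $\frac1M\mathbb E[e(x)^2]+(1-\frac1M)\mathbb E[e^1(x)e^2(x)]$. By Corollary 1, the first expectation is bounded. The second differs from $\mathbb E[G^1(x)G^2(x)]$ by at most $Cb^2N_*^{-3/4}$, plus a term that vanishes as $b\to\infty$ uniformly in $n$. It therefore suffices to show that $\mathbb E[G^1(x)G^2(x)]\to0$ for fixed $b$ and $N_*$.

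Fix $N\ge N_*$. Let $j(x)$ be the first coordinate maximizing the ratio of the side of the leaf of $x$ in hybrid tree 1 to the corresponding side of $Q^2(N)$. We claim that this ratio tends to infinity in probability.

By Claim 1(c), the log-volumes of $Q^1(N)$ and $Q^2(N)$ have a tight difference. So Theorem 4 gives $\max_jw_j^1(N)/w_j^2(N)\to\infty$. A hybrid tree has at most $Cn$ leaves in expectation, so $\mathbb P[|\mathrm{leaf}(x)|\le\eta]\le C\eta$. Each side of the leaf is at least $|\mathrm{leaf}(x)|/N$ times the corresponding side of $Q^1(N)$. This proves the claim.

Let $A_j$ be the set of $x$ such that $j(x)=j$ and the $j$-segment through $x$ across $Q^2(N)$ lies in one leaf of tree 1. These sets are disjoint. Their union has expected volume $1-o(1)$, because $x$ is uniform in its leaf. Each $A_j$ is a union of whole $j$-segments, on each of which $G^1$ is constant. Hence
$$\left|\mathbb E[G^1(x)G^2(x)]\right|\le b\sum_j\mathbb E|\bar G_j^N(x)|+o(1),$$
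where the segment averages are those of tree 2. Let $n\to\infty$ and then $N\to\infty$, and apply Theorem 3. ∎

## A A Useful Gaussian Approximation

Consider a cut of a sub-box of a flat cell. Its *contrast* $u$ is the function that is constant on each side, positive on the left, zero outside the sub-box, and has $\int u=0$ and $\int u^2=1$. Put
$$\mathcal Z(u)=(\phi N)^{-1/2}\sum_iu(X_i)Y_i.$$
Under $\Pi^\circ$, we have $\mathbb E[\mathcal Z(u)\mathcal Z(v)]=\int uv$ for all bounded $u,v$. As $N\to\infty$, the law of large numbers for the counts shows that the score of the cut differs from $\mathcal Z(u)$ by $o(1)$ in probability. By the central limit theorem, any fixed number of these sums are asymptotically jointly Gaussian. Both statements are uniform when the functions are uniformly bounded and the sides have volumes bounded below.

Thresholds below are given in relative coordinates.

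## B Missing Proofs

**Proof of Lemma 1.** Let $\phi$ be the value of $f$ at the center of $Q$. The functions $f$ and $m$ are uniformly continuous, and translation is continuous in $L^1$. So the transformed law $\Pi_Q$ is within $o(1)$ of $\Pi^\circ$ in total variation. The event $\{d\Pi_Q\le2\,d\Pi^\circ\}$ thus has $\Pi_Q$-probability $1-o(1)$. By (F3), its actual probability $p$ is also $1-o(1)$. By (F1), after conditioning on it, the relative entropy to $\Pi^\circ$ is at most $(B+\log2)/p+\log2\le2B+3$. ∎

**Proof of Lemma 2.** We first prove a one-step statement.

*For every $B$ there are $c'>0$ and $U_0$ such that for every $U_1$ there is $\delta>0$ with the following property. Suppose $U_0\le|Q|\le U_1$, the loss is at most $B$, and all sides outside a nonempty set $J$ of coordinates are at most $\delta$. Then the next step at least halves $\prod_{j\in J}w_j$ with probability at least $c'$.*

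By (F3), choose $\eta$ so that events of $\Pi_Q$-probability at most $\eta$ have actual probability at most $1/2$. This applies also to events involving independent thresholds.

First take $i\notin J$. As $\delta\to0$, the law $\Pi_Q$ approaches, in total variation, a Poisson law whose $i$th coordinates are uniform and independent of everything else. Under that law, the points to the left of a cut in coordinate $i$ form a uniformly random subset, given their number. The conditional mean of $Z^2$ is then at most the sample variance of the responses, so $\mathbb EZ^2\le1+\|m\|_\infty^2$. Choose $z$, depending only on $\eta$, and then $\delta$ small. All scores outside $J$ then have absolute value at most $z$, except with $\Pi_Q$-probability $\eta/2$.

Next fix $j\in J$, and draw trial thresholds uniformly from $[a^k,2a^k]$, for $k=1,\dots,R$. Given the covariates, their scores are $\langle v_k,Y\rangle$ for unit vectors $v_k$. As $|Q|\to\infty$, the left counts are within constant factors of $a^k|Q|$ with probability tending to one. In that case,
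$$\|v_k\|_\infty\to0,\qquad|\langle v_k,v_l\rangle|\le Ca^{|k-l|/2}.$$
For a small constant $a$, the Gram matrix is at least $I/2$. A Gaussian vector with such a covariance and any mean lies in $[-z,z]^R$ with probability at most $\mathbb P[|\mathcal N(0,1/2)|\le z]^R$. The central limit theorem holds uniformly over boxes. So for large $R$, and then large $U_0$, some trial score exceeds $z$ in absolute value, except with $\Pi_Q$-probability $\eta/2$.

Both events therefore hold together with actual probability at least $1/2$. The uniform density dominates $a^R$ times the sum of the trial densities. Hence, with probability at least $a^R3^{-d}/(2d)$, the following all occur:

- Coordinate $j$ is a candidate, with its threshold in a trial interval.
- It beats every candidate outside $J$.
- All other candidates in $J$ have thresholds in $[1/3,2/3]$.

The winner then lies in $J$, and $x$ enters its smaller side with probability at least $a^R$. This proves the one-step statement.

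Now suppose the lemma fails. Pass to a subsequence along which $(w_j(N))_j$ converges in law to a limit that is not almost surely zero. There are then $J\ne\emptyset$ and $p,\kappa>0$ such that, for every $\delta'>0$, the event
$$\prod_{j\in J}w_j(N)>\kappa,\qquad w_i(N)<\delta'\ \text{ for all }i\notin J\tag{3}$$
has probability at least $p$ for large $n$.

Consider the first $k$ steps after $\tau(U_1)$. We choose parameters in the following order, allowing failure probability $p/5$ each time.

1. By Theorem 1 and Markov's inequality, choose $B$, independent of $k$ and $U_1$, so that at least half of these steps start with loss at most $B$.
2. Choose $k$ so that $k/2$ trials, each with conditional success probability at least $c'$, give more than $\log_2(1/\kappa)$ successes.
3. By Claim 1, choose $U_1$ so that all $k$ steps start at sizes above $\max(N,U_0)$.
4. By Claim 1(c), choose $\delta'$ so that $\delta'U_1/|Q(N)|\le\delta$. On (3), all sides of $Q(U_1)$ outside $J$ are then at most $\delta$.

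On (3), outside these failures, the one-step statement gives more than $\log_2(1/\kappa)$ halvings by time $\tau(N)$. This is incompatible with (3). So (3) has probability at most $4p/5$, a contradiction. ∎

**Proof of Lemma 3.** Let $\nu$ be the law of the data. For small $a>0$, let $E_a$ be the following event about the candidates.

- Both steps use coordinates $1,\dots,K$.
- All first-step thresholds lie in $[a,2a]$.
- The second-step threshold lies in $[1-2a,1-a]$ for coordinate 1, and in $[1/3,2/3]$ for the others.

Fix candidates in $E_a$. Let $W$ be the event that coordinate 1 wins at the root and again in the left child. Let $Q^*$ be the right child of that left child. It has volume at least $a^2$, and it lies in the region
$$A_a=\{y:\ y_j\in(a^2,2a]\text{ for some }j\}.$$

The Gram matrix of the $2K$ contrasts is $I+O(\sqrt a)$. Indeed, the only nonzero off-diagonal entries pair the two cuts in a coordinate $j\ne1$. The second of these contrasts is supported on a strip carrying at most $2a$ of the squared norm of the first.

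Restrict the second contrast for coordinate 1 to $Q^*$, and all the other contrasts to $A_a\setminus Q^*$. Each changes by $O(\sqrt a)$ in $L^2$. Define $\tilde W$ like $W$, but with the scores replaced by the sums $\mathcal Z$ of the restricted contrasts.

The event $\tilde W$ depends only on the data in $A_a$. It is invariant under the action of $\Gamma$ on the data in $Q^*$, since that data enters only through the absolute value of its sum of responses. By Appendix A, as $N\to\infty$ and then $a\to0$,
$$\Pi^\circ(W\triangle\tilde W)\to0,\qquad\Pi^\circ(\tilde W)\to K^{-2},$$
uniformly over $E_a$.

Fix $\eta>0$. Choose more than $dB/\eta^2$ sufficiently small values of $a$, with the intervals $(a^2,2a]$ disjoint, and then choose $N_B$ large. By the last display and (F3), each value satisfies $\nu(W\triangle\tilde W)\le\eta$ and $\Pi^\circ(\tilde W)\ge K^{-2}-\eta$. Each point lies in at most $d$ of the regions $A_a$. By (F2) and Pinsker's inequality, for one of these values the restrictions of $\nu$ and $\Pi^\circ$ to $A_a$ are within $\eta$ in total variation. Fix this $a$.

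Let $\mu$ be the subprobability law, under $\nu$, of the rescaled data in $Q^*$ on the event $W$. On every set, $\mu$ is within $2\eta$ of the corresponding law under $\Pi^\circ$ on $\tilde W$. The latter law is $\Gamma$-invariant. Thus the invariant measure $\hat\mu=\min_{g\in\Gamma}g\mu$ has mass at least
$$K^{-2}-\eta-2|\Gamma|\eta\ge K^{-2}/2,$$
if $\eta$ is small enough.

When $E_a$, $W$ and $x\in Q^*$ all occur, toss a coin with heads probability $d\hat\mu/d\mu$, evaluated at the data in $Q^*$. Otherwise declare tails. Given $H_2$ and heads, the law of the data is proportional to $\hat\mu$. Heads has probability at least $\mathbb P[E_a]\,a^2K^{-2}/2$, which is bounded below over our finitely many values of $a$. ∎

**Proof of Lemma 4.** We construct a function of the candidates alone that is correlated with $S$. Put $L=\log N$. By Theorem 1(i), there is a constant $B_1$, independent of $B$, such that $\mathbb E\ell_t\le B_1$ for all $t\ge t_0(B)$.

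For a block of $R$ steps, let $E$ be the following event about its candidates. Every step uses coordinates $1,\dots,K$. At the $t$th step, the threshold lies in $[\frac12,\frac12+\eta]$ for coordinate 1, and in $[\eta^t,2\eta^t]$ for the others. Call the latter cuts *thin*.

Suppose the block starts with data law $\Pi^\circ$, and condition on $E$. Let the starting size tend to infinity, and then let $\eta\to0$. The point $x$ avoids all thin strips with probability tending to one. Along each of the finitely many remaining paths, the contrasts for coordinate 1 converge to Haar functions. The thin contrasts become orthogonal to these and to each other. By Appendix A, the sequence of winners converges in law to that of the following process.

- Coordinate 1 holds a standard Gaussian score, which is redrawn whenever it wins.
- Its $K-1$ competitors receive fresh standard Gaussian scores at every step.

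Put $k=\lceil R^{1/(2K)}\rceil$. With probability $1-O(1/k)$, the first $k$ scores of coordinate 1 exceed $k^{-2}$ in absolute value. Given such scores, the expected time to $k$ wins is at most $Ck^{2K-1}=o(R)$. So coordinate 1 wins at least $k$ times, with probability tending to one as $R\to\infty$.

By (F3), take $R$ large, then $\eta\le1/10$ small, and then the starting size large. From any law with loss at most $4B_1$, and given $E$, the following then has probability at least $1/2$: coordinate 1 wins at least $k$ times, and $x$ avoids the thin strips. On this event, the size falls by a factor of at most $3^R$.

Now consider a block starting at a time $s\in[t_0,L/8]$. By Claim 1(a) and Markov's inequality, $N_s\ge\sqrt N$ and $\ell_s\le4B_1$ with probability at least $1/2$. This event is independent of $E$. Each win of coordinate 1 increases $\log(w_2/w_1)$ by at least $1/2$. The expected total decrease caused by thin cuts is at most 1, if $\eta$ is small enough. For large $N$, the expected contribution of the block to $S$, given $E$, is therefore at least $k/8-1$.

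By (F1) and (F2), $\mathbb E[\ell_{s+R}\mid E]\le B_1+R\log K$. Applying (1) at times $s$ and $s+R$ gives
$$\mathbb E[S_{\ge s}\mid E]-\mathbb E[S_{\ge s}]\ge k/8-1-C\log R\ge1,$$
if $R$ is large enough. Fix such $R$ and $\eta$. They do not depend on $B$, $r$ or $N'$.

The variable $\xi=\mathbf 1_E-\mathbb P[E]$ is independent of $H_s$, so $\mathbb E[\xi S]\ge\mathbb P[E]$. Let $\Xi$ be the sum of these variables over consecutive disjoint blocks in $[t_0,L/8]$. They are independent, centered and bounded. Using Corollary 2(c), for large $N$ we have
$$\mathbb E[\Xi S]\ge cL,\qquad\mathbb E\Xi^4\le CL^2,\qquad\mathbb ES^2\le CL,$$
with constants independent of $B$, $r$ and $N'$.

Compute $S'$ from the same data and $x$, using an independent copy of the candidates. Then $S'$ is independent of $\Xi$, and $(S',V)$ has the same law as $(S,V)$. If $q=\mathbb P[|S-V|>r]$, then $|S-S'|\le2r$ except with probability $2q$. By Hölder's inequality,
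$$cL\le\mathbb E[\Xi(S-S')]\le2r\|\Xi\|_2+2\|S\|_2\|\Xi\|_4(2q)^{1/4}\le Cr\sqrt L+CLq^{1/4}.$$
For large $N$, this forces $q\ge c_0$. ∎
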